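\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\CC}{\mathrm{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

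\title{Wasserstein geometry at the particle scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Wasserstein-2 distance, a small deformation of a density costs only the norm of the gradient part of its velocity field. A sufficiently small deformation of a point cloud costs the norm of the whole field. We determine how one geometry turns into the other when $n$ independent samples in $\R^d$, $d\geq2$, are displaced by $tv$. First, the rescaled transport cost is given asymptotically, and uniformly in $t$, by a convex variational problem that involves $tn^{1/d}$ and one universal function. Second, there is a sharp threshold for $tn^{1/d}$. Below it, optimal transport matches every particle with its own image, and above it a positive fraction is mismatched. The threshold is explicit in terms of the circulation of $v$ and the time constant of Euclidean first-passage percolation. These results resolve the joint limit of small scales and fine discretizations in Wasserstein manifold learning. For non-gradient deformations of a sampled template, tangent vectors and geodesic distances are recovered if and only if the working scale is much larger than $n^{-1/d}$. At the critical scale, neighborhood graphs learn a Finsler metric instead. For Cartesian grids the limit problem and the threshold are obtained in closed form.
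\end{abstract}

\section{Introduction}

\subsection{Motivation}

\paragraph{Two geometries for one deformation}
Let $\lambda$ be a probability measure with a density on $\R^d$ and displace its mass by a small multiple $tv$ of a vector field. The Wasserstein-2 distance $\W$ satisfies
\begin{equation}\label{eq:Euler}
\W(\lambda,(\id+tv)_\#\lambda)=t\,\|Pv\|_{\LL^2(\lambda)}+o(t),
\end{equation}
where $P$ is the orthogonal projection onto gradient fields. The remainder $v-Pv$ only stirs the mass and is invisible. This fact underlies the Riemannian picture of Wasserstein space \cite{Otto,AGS}. Now replace $\lambda$ by the empirical measure $\lambda_n$ of $n$ samples. For fixed $n$ and small $t$ each particle is matched with its own image, so
\begin{equation}\label{eq:Lagrange}
\W(\lambda_n,(\id+tv)_\#\lambda_n)=t\,\|v\|_{\LL^2(\lambda_n)}.
\end{equation}
Thus the limits $t\to0$ and $n\to\infty$ do not commute, and any computation with particles takes place somewhere between them.

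\paragraph{Manifold learning with discretized measures}
Hamm, Moosm\"uller, Schmitzer and Thorpe \cite{HMST} introduced finite-dimensional submanifolds of Wasserstein space. They proved that geodesic distances and tangent spaces can be recovered from optimal transport between nearby members, provided the measures are known exactly. Their examples are deformations of a template, which in the planar experiments is represented by a cloud of moving points. They flag the joint limit $t\to0$, $n\to\infty$ as a difficulty \cite[Remark~4.10]{HMST} and observe its effect numerically \cite[Section~6.3]{HMST}. As $t$ decreases, the computed tangent spectrum first stabilizes and then drifts to a different one, at a value of $t$ that depends on the resolution. This leaves open where the change occurs, whether it is sharp, and which geometry is learned during it.

\paragraph{Random and planted matching}
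One can compare each cloud with its continuum limit, using bounds for random matching \cite{AKT,AST} and for empirical transport maps \cite{MBNW}. This shows that \eqref{eq:Euler} survives sampling if $t\gg n^{-1/d}$ for $d\geq3$, and if $t\gg(\log n/n)^{1/2}$ for $d=2$. Comparing $t$ with the smallest distance between particles gives \eqref{eq:Lagrange} for $t\ll n^{-2/d}$. Neither argument applies in between.

Whether an optimal assignment finds the true correspondence is also the basic question of particle tracking \cite{AKS,CKKVZ}. For independent Gaussian displacements of size $t$ in fixed dimension, Kunisky and Niles-Weed \cite{KNW} showed that recovery is exact for $t\ll n^{-2/d}$ and almost exact for $t\ll n^{-1/d}$. There the first errors are swaps of close particles. For a smooth displacement such swaps never pay, and we will see that the first errors are macroscopic. The recent preprint \cite{Snap} studies the estimation of near-identity transport from two unlabelled snapshots of the same particles and exploits their dependence. We know of no earlier result that identifies the limit for $t$ of order $n^{-1/d}$, or the threshold for \eqref{eq:Lagrange}.

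\paragraph{Homogenization and first-passage percolation}
Effective costs for transport on graphs have been derived for periodic graphs \cite{GKMP}, and for random graphs with bounded geometry and costs of linear growth \cite{GMP}. These assumptions exclude Poisson clouds. Aldous \cite{Aldous} studied a related cost--volume function in a mean-field network. We borrow several tools: local weak limits \cite{AS}, invariant transports of point processes \cite{LT}, the comparison of $\W$ with a negative Sobolev norm \cite{Peyre,AST,AGT}, and the Euclidean first-passage percolation of Howard and Newman \cite{HN97,HN01}, whose inhomogeneous form is known as the Fermat distance \cite{HDH,GJS}. For the classical matching problem, the independence of the limiting cost from the boundary conditions is studied in \cite{HW}.

\subsection{Outline and contribution}

Let $\rho$ be the density of $\lambda$. In Section~\ref{sec:cell} we introduce a function $\Gamma$ that depends only on $d$. Its value $\Gamma(r)$ is the least variance of the displacement in a stationary rearrangement of a Poisson process whose mean displacement has length $r$. We show that $\Gamma'(0)$ equals the time constant $\mu_d$ of Euclidean first-passage percolation with exponent two.

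Section~\ref{sec:limit} contains the first main result, Theorem~\ref{thm:limit}. If $t\to0$ and $tn^{1/d}\to s\in(0,\infty)$, then
\begin{equation}\label{eq:introlimit}
\frac{\W(\lambda_n,(\id+tv)_\#\lambda_n)^2}{t^2}\longrightarrow\min_{Pw=0}\int\left(|v-w|^2+\frac{\Gamma(s\rho^{1/d}|w|)}{s^2\rho^{2/d}}\right)\dd\lambda .
\end{equation}
The field $w$ is the part of the motion that is undone by relabeling particles, and the second term is the price of relabeling. The convergence is uniform in $t$ and includes \eqref{eq:Lagrange} and \eqref{eq:Euler} as the cases $s=0$ and $s=\infty$. No logarithm appears for $d=2$.

The second main result is Theorem~\ref{thm:threshold} in Section~\ref{sec:threshold}. For Lipschitz $v$, the largest $t$ for which $\id+tv$ is an optimal map on the sample is $(s_c+o(1))\,n^{-1/d}$, where
\begin{equation}\label{eq:introsc}
s_c=\frac{\mu_d}{2}\,\inf_\gamma\frac{\oint_\gamma\rho^{-1/d}\,|\dd x|}{\left|\oint_\gamma v\cdot\dd x\right|}
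\end{equation}
and $\gamma$ ranges over closed curves in the support of $\lambda$. Below $s_c$ not a single particle is mismatched, and above $s_c$ a positive fraction is. Informally, shifting labels along $\gamma$ gains twice the circulation of $tv$ and costs the first-passage time around $\gamma$. For $d=2$ we also show that the mismatched fraction has no jump at $s_c$.

Section~\ref{sec:learning} applies both theorems to the algorithms of \cite{HMST}. We compute the limiting error of the estimated tangent vectors at every scale (Theorem~\ref{thm:tangent}). We also identify the limit of the neighborhood graph metric, outside a countable set of scales (Theorem~\ref{thm:graph}). As the scale grows, this limit passes from the $\LL^2$ metric on deformations to the Wasserstein geodesic distance through a family of Finsler metrics. Section~\ref{sec:examples} treats Cartesian grids, and rotations, for which the threshold is a Cheeger constant.

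\subsection{Notation and setting}

\begin{itemize}
\item Let $d\geq2$ and let $\Omega\subset\R^d$ be the closure of a bounded connected open set with Lipschitz boundary. The probability measure $\lambda$ on $\Omega$ has a continuous, strictly positive density $\rho$.
\item The points $X_1,X_2,\dots$ are independent with law $\lambda$. We set $\cX_n:=\{X_1,\dots,X_n\}$, $\lambda_n:=\frac1n\sum_{i\leq n}\delta_{X_i}$ and $h:=n^{-1/d}$. ``With high probability'' means with probability tending to one, and $o_{\bbP}(1)$ is a term that tends to zero in probability.
\item We write $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\LL^2(\lambda)$, and $\|\cdot\|_n$, $\langle\cdot,\cdot\rangle_n$ for those of $\LL^2(\lambda_n)$. Elements of $\LL^2(\lambda)$ are represented by fixed Borel functions. The norms $\|\cdot\|_{\LL^q}$ refer to Lebesgue measure.
\item Test functions $\phi$ belong to $\CC_c^\infty(\R^d)$. The operator $P$ projects $\LL^2(\lambda;\R^d)$ orthogonally onto the closure of their gradients, and $\cZ:=\ker P$. We set $\|u\|_{-1}:=\sup\{\int_\Omega u\phi\,\dd x:\|\nabla\phi\|_{\LL^2(\Omega)}\leq1\}$.
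\item For nonnegative measures of equal mass, $\W^2$ is the infimum of $\int|x-y|^2$ over their couplings. It is subadditive and homogeneous of degree one in the pair of measures. The uniform probability density on the ball $B(0,r)$ is denoted by $\kappa_r$.
\end{itemize}

For $v\in\LL^2(\lambda;\R^d)$ and $t>0$ our object of study is
\begin{equation}\label{eq:en}
e_n(t,v):=\frac{\W(\lambda_n,(\id+tv)_\#\lambda_n)^2}{t^2}=\min_\sigma\Big\|v-\frac{\sigma-\id}{t}\Big\|_n^2 .
\end{equation}
Here $\sigma$ ranges over permutations of $\cX_n$, and the displaced particle $x+tv(x)$ is matched with $\sigma(x)$. The second equality is Birkhoff's theorem. It is immediate that, for $a>0$,
\begin{equation}\label{eq:basic}
e_n(t,v)\leq\|v\|_n^2,\qquad|e_n(t,v)^{1/2}-e_n(t,v')^{1/2}|\leq\|v-v'\|_n,\qquad e_n(t,av)=a^2e_n(at,v).
\end{equation}
Moreover, every optimal $\sigma$ satisfies
\begin{equation}\label{eq:taylor}
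\|\sigma-\id\|_n\leq2t\|v\|_n,\qquad\Big|\Big\langle\nabla\phi,\frac{\sigma-\id}{t}\Big\rangle_n\Big|\leq2t\,\|\nabla^2\phi\|_\infty\|v\|_n^2 .
\end{equation}
The first bound follows by comparison with the identity. The second follows from the first by Taylor expansion of $\int(\phi\circ\sigma-\phi)\,\dd\lambda_n=0$.

\section{Rearranging a Poisson process}\label{sec:cell}

\subsection{The excess function}

Let $\Xi$ be a Poisson process of unit intensity on $\R^d$ and let $\Xi^0:=\Xi\cup\{0\}$ be its Palm version.

\begin{definition}[Jumps and excess function]
A \emph{jump} is a random vector $\xi$, defined jointly with $\Xi^0$ and possibly using additional randomness, such that $\xi\in\Xi^0$ almost surely and $\Xi^0-\xi$ has the same law as $\Xi^0$. For $z\in\R^d$ set
\[
L(z):=\inf\{\E|\xi|^2:\xi\text{ is a jump with }\E\xi=z\},\qquad\Gamma(|z|):=L(z)-|z|^2 .
\]
\end{definition}

The function $\Gamma$ is well defined by rotation invariance. Jumps are equivalent to fractional permutations of $\Xi$. We call a random doubly stochastic matrix $(\Pi(x,y))_{x,y\in\Xi}$ a \emph{stationary kernel} if the law of $(\Xi,\Pi)$ is translation invariant. The next lemma is standard, see \cite{LT}.

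\begin{lemma}[Jumps and kernels]\label{lem:kernel}
Every stationary kernel $\Pi$ determines a jump $\xi$ such that, for all measurable $G\geq0$,
\begin{equation}\label{eq:campbell}
\E\sum_{x,y\in\Xi}\Pi(x,y)\,G(x,y-x)=\int_{\R^d}\E\,G(x,\xi)\,\dd x .
\end{equation}
Conversely, every jump arises in this way from a kernel that is a translation covariant function of $\Xi$.
\end{lemma}

\begin{proof}
Let $\Pi$ be stationary with unit row sums, and draw $\xi$ from $\Pi(0,\cdot)$ under the Palm measure. Then \eqref{eq:campbell} is Campbell's formula, and the mass transport principle gives
\[
\E\,g(\Xi^0-\xi)=\E\Big[g(\Xi^0)\sum_{y\in\Xi^0}\Pi(y,0)\Big]
\]
for all measurable $g\geq0$. So $\xi$ is a jump if the column sums equal one. Conversely, given a jump, let $\Pi(x,y)$ be the conditional probability of $\xi=y-x$ given that the configuration is $\Xi-x$. The column sum at the origin is then a function of $\Xi^0$, and the same identity shows that it equals one almost surely. Hence all column sums do.
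\end{proof}

\subsection{Relation to first-passage percolation}

The \emph{cost} of a path $(x_0,\dots,x_k)$ is $\sum_i|x_{i+1}-x_i|^2$. For $x,y\in\Xi$ let $\tau(x,y)$ be the infimum of the costs of paths in $\Xi$ from $x$ to $y$. We use the following results from \cite{HN97}, in the form stated in \cite[Theorems~1.4 and~1.6]{HN01}.

\begin{theorem}[Howard--Newman]\label{thm:HN}\hfill
\begin{enumerate}[(i)]
\item There is a constant $\mu_d\in(0,\infty)$ such that almost surely, for every $x\in\Xi$, one has $\tau(x,y)/|y|\to\mu_d$ as $|y|\to\infty$ in $\Xi$.
\item Let $d=2$ and fix a direction. Almost surely there is no doubly infinite self-avoiding path in $\Xi$ all of whose finite segments minimize the cost, and whose ends have that asymptotic direction and its opposite.
\end{enumerate}
\end{theorem}

Both statements are translation invariant, so they also hold for $\Xi^0$. Part (i) implies
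\begin{equation}\label{eq:shape}
\frac1R\sup_{x,y\in\Xi\cap B(0,R)}\big|\tau(x,y)-\mu_d|x-y|\big|\to0\quad\text{in probability as }R\to\infty .
\end{equation}
Indeed, take a finite $\delta$-net $(z_j)$ of the unit ball and let $x_j\in\Xi$ be closest to $Rz_j$. By (i) and stationarity, \eqref{eq:shape} holds when $x$ is restricted to the points $x_j$. The triangle inequality for $\tau$ extends this to all $x$ with an error of at most $2\mu_d\delta+o_{\bbP}(1)$.

\begin{proposition}[Properties of the excess function]\label{prop:Gamma}
The function $L$ is convex and satisfies $\mu_d|z|\leq L(z)\leq C(1+|z|^2)$. Moreover $\Gamma(0)=0$, $\Gamma(r)>0$ for $r>0$, and
\[
\lim_{r\to0}\Gamma(r)/r=\mu_d .
\]
\end{proposition}

\begin{proof}
Mixtures of jumps are jumps, so $L$ is convex. The jump $\xi=0$ gives $L(0)=0$. For $z\neq0$ we have $\Gamma(|z|)\geq\E\dist(z,\Xi^0)^2>0$. Next, tile $\R^d$ by tubes parallel to the first basis vector $\mathbf e_1$, with unit cubes as cross-sections and with a uniformly random offset. Send each point to its $k$-th successor in its tube. This stationary kernel has $\E\xi=k\mathbf e_1$ and $\E|\xi|^2\leq k^2+k+d$. Convexity now gives the quadratic upper bound.

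For the lower bound let $\xi$ be a square-integrable jump with covariant kernel $\Pi$. Let $(S_k)$ be the Markov chain on $\Xi^0$ with transition matrix $\Pi$ and $S_0=0$. The sequence $(\Xi^0-S_k,S_{k+1}-S_k)$ is stationary, so $S_k/k$ converges almost surely to some $U$ with $\E U=\E\xi$. By the triangle inequality and stationarity, $\E\tau(S_0,S_{jk})\leq j\,\E\tau(S_0,S_k)$. Divide by $j$ and use Fatou's lemma and Theorem~\ref{thm:HN}(i). For every $k$ this gives
\begin{equation}\label{eq:chain}
k\,\E|\xi|^2=\E\sum_{i<k}|S_{i+1}-S_i|^2\geq\E\tau(S_0,S_k)\geq k\mu_d\,\E|U|\geq k\mu_d\,|\E\xi| .
\end{equation}

It remains to find, for each $\eps>0$, some $z\neq0$ with $L(z)\leq(\mu_d+\eps)|z|$. By convexity the same bound then holds for all shorter vectors. Call \emph{spine} the path through the points of $\Xi\cap(\R\times[-\frac12,\frac12]^{d-1})$, ordered by their first coordinate. For an integer $k\geq1$ let $b_j$ be its first point with first coordinate at least $jk$. The cost of the spine from $b_0$ to $b_1$ is a sum of $k$ identically distributed square-integrable terms, and it dominates $\tau(b_0,b_1)$. Hence $\tau(b_0,b_1)/k$ is uniformly integrable and $\E\tau(b_0,b_1)/k\to\mu_d$.

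For $R\geq1$ let $\gamma_j$ be the cheapest self-avoiding path from $b_j$ to $b_{j+1}$ whose vertices lie in $\Xi\cap B(jk\mathbf e_1,R)$ or on the spine between $b_j$ and $b_{j+1}$. Its cost decreases to $\tau(b_j,b_{j+1})$ as $R\to\infty$. We may thus fix $k$ and $R$ such that its expected cost is at most $(\mu_d+\eps)k$. The concatenation of all $\gamma_j$ stays in the tube $\R\times[-R,R]^{d-1}$. It leaves each point at most $M:=2R/k+2$ times and enters it equally often.

Tile $\R^d$ by translates of this tube, shift the pattern by an independent vector that is uniform in $[0,k]\times[-R,R]^{d-1}$, and carry out the construction in every tube. For $x\neq y$ let $\Pi(x,y)$ be the number of steps from $x$ to $y$ divided by $M$, and fill the diagonal to obtain a stationary kernel. There is one path $\gamma_j$ per period cell, and $\E(b_1-b_0)=k\mathbf e_1$. With $c:=(Mk(2R)^{d-1})^{-1}$ the corresponding jump therefore satisfies $\E\xi=ck\mathbf e_1$ and $\E|\xi|^2\leq c(\mu_d+\eps)k$.
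\end{proof}

\section{The scaling limit}\label{sec:limit}

\subsection{Definition and main result}

\begin{definition}[Effective cost]
For $v\in\LL^2(\lambda;\R^d)$ set $e(0,v):=\|v\|^2$, $e(\infty,v):=\|Pv\|^2$, and for $s\in(0,\infty)$
\begin{equation}\label{eq:e}
e(s,v):=\min_{w\in\cZ}\int_\Omega\left(|v-w|^2+\frac{\Gamma(s\rho^{1/d}|w|)}{s^2\rho^{2/d}}\right)\dd\lambda .
\end{equation}
\end{definition}

By Proposition~\ref{prop:Gamma} the functional in \eqref{eq:e} is convex, continuous and coercive on $\LL^2(\lambda;\R^d)$, so the minimum exists. The three properties in \eqref{eq:basic} hold for $e$ as well, with $\|\cdot\|$ in place of $\|\cdot\|_n$.

\begin{theorem}[Scaling limit]\label{thm:limit}
Let $v\in\LL^2(\lambda;\R^d)$. The function $s\mapsto e(s,v)$ is continuous on $[0,\infty]$, and for every positive sequence $\delta_n\to0$,
\[
\sup_{0<t\leq\delta_n}\big|e_n(t,v)-e(tn^{1/d},v)\big|\to0\quad\text{in probability.}
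\]
One has $\|Pv\|^2\leq e(s,v)\leq\|v\|^2$. If $v\neq Pv$, the first inequality is strict for all $s<\infty$.
\end{theorem}

The main task is to glue stationary kernels with different drifts into a coupling of $\lambda_n$ with itself. Cutting off the kernels destroys the marginals. We will reserve a fraction $\eps$ of the mass of every particle and use it to repair them.

\subsection{A correction lemma}

\begin{lemma}\label{lem:correct}
There are a constant $C$ and random variables $R_n\geq0$ with $\E R_n^2\leq Ch^2$ such that the following holds. Let $\eps>0$, and let $\alpha,\beta\geq0$ be bounded, compactly supported densities on $\R^d$ that have equal mass and agree outside $\Omega$. Then
\[
\W(\eps\lambda_n+\alpha,\eps\lambda_n+\beta)\leq\sqrt\eps\,R_n+\frac{C}{\sqrt\eps}\,\|\alpha-\beta\|_{-1}.
\]
\end{lemma}

\begin{proof}
We construct a random probability measure $\tilde\lambda_n$ on $\Omega$ with
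\begin{equation}\label{eq:reservoir}
\tilde\lambda_n\geq c\,\mathbf 1_\Omega\,\dd x,\qquad\E\,\W(\lambda_n,\tilde\lambda_n)^2\leq Ch^2 ,
\end{equation}
where $c>0$ is deterministic. Write $\Omega$ as a finite union of sets $\Omega_1,\dots,\Omega_J$, each a bi-Lipschitz image of the unit cube. For fixed $j$, the \emph{cells} of level $k$ are the images of the dyadic cubes of side $2^{-k}$. Call a cell $Q$ \emph{good} if $\lambda_n(Q)\geq\lambda(Q)/2$. With exponentially small probability some $\Omega_j$ is not good, and then we take $\tilde\lambda_n:=\lambda$.

Otherwise start from $\Omega_j$ and keep splitting a cell whenever all its $2^d$ children are good. This terminates, since good cells contain sample points. Spread the mass $\lambda_n(Q)$ of each final cell over $Q$ in proportion to $\lambda$, and leave the mass outside $\Omega_j$ in place. The resulting measure dominates $\lambda/2$ on $\Omega_j$, and its squared distance from $\lambda_n$ is at most $\sum_{Q\text{ final}}\lambda_n(Q)\diam(Q)^2$.

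The levels with $2^{-k}\leq h$ contribute at most $Ch^2$ to this sum. If $2^{-k}>h$, then $\E\lambda_n(Q)^2\leq C\lambda(Q)^2$. By Chernoff's bound, such a cell has a child that is not good with probability at most $C\exp(-c(2^{-k}/h)^d)$. By the Cauchy--Schwarz inequality, level $k$ thus contributes at most $C4^{-k}\exp(-c(2^{-k}/h)^d/2)$ in expectation. These terms sum to at most $Ch^2$. Averaging the $J$ measures gives \eqref{eq:reservoir}.

Set $R_n:=2\W(\lambda_n,\tilde\lambda_n)$. Replacing $\lambda_n$ by $\tilde\lambda_n$ in both arguments changes the distance by at most $\sqrt\eps R_n$. After removing common mass it remains to transport $(c\eps+\alpha)\mathbf 1_\Omega$ to $(c\eps+\beta)\mathbf 1_\Omega$. Two densities $f,g\geq a>0$ of equal mass on $\Omega$ satisfy $\W(f,g)^2\leq Ca^{-1}\|f-g\|_{-1}^2$, see \cite{Peyre} and \cite[Lemma~2.2]{AGT}. This proves the claim.
\end{proof}

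\subsection{Proof of Theorem~\ref{thm:limit}}\label{sec:prooflimit}

The upper bound $e(s,v)\leq\|v\|^2$ follows by taking $w=0$. For $w\in\cZ$ one has $\|v-w\|^2=\|Pv\|^2+\|v-Pv-w\|^2$, which gives the lower bound. Equality for $0<s<\infty$ forces $w=v-Pv$, and also $w=0$ because $\Gamma>0$ on $(0,\infty)$. This proves the last two assertions.

By \eqref{eq:basic} and the law of large numbers, it suffices to prove the remaining assertions for continuous $v$. We start with $t=h$.

\paragraph{Lower bound for $t=h$}
We show that $\liminf_n\E\,e_n(h,v)\geq e(1,v)$. Pass to a subsequence that realizes the lower limit. Let $\sigma_n$ be optimal, let $x_n$ be a uniformly chosen point of $\cX_n$, and set
\[
r_n:=\rho(x_n)^{1/d}/h,\qquad\Xi_n:=r_n(\cX_n-x_n),\qquad\xi_n:=r_n(\sigma_n(x_n)-x_n).
\]
The pair $(x_n,\Xi_n)$ converges in law, for the vague topology on configurations, to $(x,\Xi^0)$ with $x\sim\lambda$ independent of $\Xi^0$. By \eqref{eq:taylor}, $\E|\xi_n|^2$ is bounded. So along a further subsequence $(x_n,\Xi_n,\xi_n)$ converges in law to a triple $(x,\Xi^0,\xi)$, and $\xi\in\Xi^0$ because this condition is closed.

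The point $x_n':=\sigma_n(x_n)$ is also uniform in $\cX_n$. The rescaled configuration seen from it is
\[
\Xi_n'=\big(\rho(x_n')/\rho(x_n)\big)^{1/d}\,(\Xi_n-\xi_n),
\]
and $(x_n',\Xi_n')$ has the law of $(x_n,\Xi_n)$. Since $x_n'-x_n\to0$ in probability, $(x,\Xi^0-\xi)$ has the law of $(x,\Xi^0)$. Hence, conditionally on almost every $x$, the vector $\xi$ is a jump.

Put $w(x):=\rho(x)^{-1/d}\,\E[\xi\,|\,x]$. By \eqref{eq:taylor} and uniform integrability,
\[
\langle\nabla\phi,w\rangle=\lim_n\E\big[\rho(x_n)^{-1/d}\,\nabla\phi(x_n)\cdot\xi_n\big]=0 ,
\]
so $w\in\cZ$. The conditional variance of $\xi$ is at least $\Gamma(\rho^{1/d}|w|)$. Fatou's lemma therefore gives
\begin{equation}\label{eq:liminf}
\lim_n\E\,e_n(h,v)\geq\E\big|v(x)-\rho(x)^{-1/d}\xi\big|^2\geq\int_\Omega\left(|v-w|^2+\frac{\Gamma(\rho^{1/d}|w|)}{\rho^{2/d}}\right)\dd\lambda\geq e(1,v).
\end{equation}

\paragraph{Upper bound for $t=h$}
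We show that $\E(e_n(h,v)-e(1,v))_+\to0$. Let $w$ minimize \eqref{eq:e} for $s=1$, so that
\[
e(1,v)=\|v\|^2-2\langle v,w\rangle+I,\qquad I:=\int_\Omega\rho^{-2/d}L(\rho^{1/d}w)\,\dd\lambda .
\]
Fix $\eps\in(0,\frac12)$. The constants $C$ below do not depend on $\eps$ or $n$.

\emph{Step 1: piecewise constant data.} Recall that $L$ is continuous with quadratic growth. Approximating $w$ first by a continuous field and then by a piecewise constant one, we find finitely many disjoint open cubes $Q\subset\Omega$ and, for each of them,
\begin{itemize}
\item a number $0<\rho_Q<\inf_Q\rho$,
\item a cutoff function $\chi_Q\in\CC_c^\infty(Q)$ with $0\leq\chi_Q\leq\sqrt{1-\eps}$,
\item a square-integrable random vector $\xi_Q$ such that $\rho_Q^{1/d}\xi_Q$ is a jump,
\end{itemize}
such that $m:=\sum_Q\rho_Q\chi_Q^2\,\E\xi_Q$ satisfies
\begin{equation}\label{eq:approx}
\|m-\rho w\|_{\LL^2(\Omega)}\leq C\eps,\qquad\sum_Q\rho_Q\,\E|\xi_Q|^2\int\chi_Q^2\,\dd x\leq I+\eps .
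\end{equation}

\emph{Step 2: a partial coupling.} Take $c<1$ with $\rho_Q<c\rho$ on every $Q$, and an independent Poisson variable $N$ of mean $cn$. Thin $\{X_1,\dots,X_N\}$ inside $Q$ and add independent points outside $Q$. This produces a Poisson process $\Xi_Q$ on $\R^d$ of intensity $n\rho_Q$. With high probability $N\leq n$, and then $\Xi_Q\cap Q\subset\cX_n$ for all $Q$. We argue on this event. Let $\Pi_Q$ be the covariant kernel of Lemma~\ref{lem:kernel} for the jump $\rho_Q^{1/d}\xi_Q$, rescaled to $\Xi_Q$. Its typical displacement is $h\xi_Q$. Define
\[
\nu_0:=\frac1n\sum_Q\sum_{x,y\in\Xi_Q}\chi_Q(x)\chi_Q(y)\,\Pi_Q(x,y)\,\delta_{(x,y)} .
\]
The marginals of $\nu_0$ have the form $a_1\lambda_n$ and $a_2\lambda_n$ with $0\leq a_1,a_2\leq1-\eps$.

Let $g$ be continuous and let $\Phi$ be a coordinate function or $|\cdot|^2$. Then
\begin{equation}\label{eq:lln}
\int g(x)\,\Phi\Big(\frac{y-x}h\Big)\,\dd\nu_0\to\sum_Q\rho_Q\,\E\Phi(\xi_Q)\int g\chi_Q^2\,\dd x\quad\text{in probability.}
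\end{equation}
Indeed, by \eqref{eq:campbell} and dominated convergence, replacing $\chi_Q(y)$ by $\chi_Q(x)$ in $\nu_0$ causes an error that vanishes in expectation. After this replacement, \eqref{eq:lln} is the mean ergodic theorem for the Poisson process.

\emph{Step 3: the defect of the marginals.} Let $b:=(a_2-a_1)/h$. Since $\Pi_Q$ is doubly stochastic, for $x\in\Xi_Q\cap Q$ we have
\[
b(x)=\chi_Q(x)\sum_{y\in\Xi_Q}\big(\Pi_Q(y,x)-\Pi_Q(x,y)\big)\frac{\chi_Q(y)-\chi_Q(x)}h ,
\]
and $b$ vanishes at all other sample points. Hence
\[
b(x)^2\leq2\Lip(\chi_Q)^2\sum_{y\in\Xi_Q}\big(\Pi_Q(y,x)+\Pi_Q(x,y)\big)\frac{|y-x|^2}{h^2},
\]
and \eqref{eq:campbell} shows that $\|b\|_n$ is bounded in probability.

Let $u_n:=\kappa_h*(b\lambda_n)$. It has integral zero, and for large $n$ it is supported in $\Omega$. Pointwise, $u_n^2\leq(\kappa_h*(b^2\lambda_n))(\kappa_h*\lambda_n)$. With $q:=2d/(d+1)$, H\"older's inequality gives
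\[
\|u_n\|_{\LL^q}\leq\|b\|_n\,\|\kappa_h*\lambda_n\|_{\LL^d}^{1/2}.
\]
This is bounded in probability, because $\kappa_h*\lambda_n(x)$ is a fixed multiple of a binomial variable with bounded mean. For each test function $\phi$, Taylor expansion, \eqref{eq:lln} and $w\in\cZ$ give
\[
\int\phi\,u_n\,\dd x=\int\frac{\phi(y)-\phi(x)}h\,\dd\nu_0+o_{\bbP}(1)=\int_\Omega(m-\rho w)\cdot\nabla\phi\,\dd x+o_{\bbP}(1).
\]
The exponent conjugate to $q$ is $2d/(d-1)$, which is below the Sobolev exponent. By Rellich's theorem, the test functions with $\int_\Omega\phi\,\dd x=0$ and $\|\nabla\phi\|_{\LL^2(\Omega)}\leq1$ form a totally bounded subset of $\LL^{2d/(d-1)}(\Omega)$. Applying the last display on arbitrarily fine finite nets of this set and using \eqref{eq:approx}, we obtain
\begin{equation}\label{eq:defect}
\|u_n\|_{-1}\leq C\eps+o_{\bbP}(1).
\end{equation}

\emph{Step 4: repairing the marginals.} Let $\nu_1$ be an optimal coupling of $(\eps+hb_+)\lambda_n$ and $(\eps+hb_-)\lambda_n$, and write its cost as $h^2D_n^2$. Convolving $hb_\pm\lambda_n$ with $\kappa_h$ moves a mass of at most $h\|b\|_n$ over a distance of at most $h$. Lemma~\ref{lem:correct} and \eqref{eq:defect} therefore give
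\[
D_n\leq2(h\|b\|_n)^{1/2}+\sqrt\eps\,\frac{R_n}h+\frac C{\sqrt\eps}\|u_n\|_{-1}\leq\sqrt\eps\Big(\frac{R_n}h+C\Big)+o_{\bbP}(1).
\]
Both marginals of $\nu_0+\nu_1$ equal $(\eps+\max\{a_1,a_2\})\lambda_n\leq\lambda_n$. Adding the missing mass on the diagonal yields a coupling $\nu$ of $\lambda_n$ with itself. Its image under $(x,y)\mapsto(y,x+hv(x))$ is admissible in \eqref{eq:en}. With \eqref{eq:approx} and \eqref{eq:lln} we find
\begin{align*}
e_n(h,v)&\leq\|v\|_n^2+\int\left(\frac{|y-x|^2}{h^2}-2v(x)\cdot\frac{y-x}h\right)\dd(\nu_0+\nu_1)\\
&\leq e(1,v)+C\eps+D_n^2+2\|v\|_\infty D_n+o_{\bbP}(1).
\end{align*}
Since $e_n(h,v)\leq\|v\|_\infty^2$, it follows that $\limsup_n\E(e_n(h,v)-e(1,v))_+\leq C\sqrt\eps$. Now let $\eps\to0$.

Together with the lower bound this shows $\E|e_n(h,v)-e(1,v)|\to0$. Apply this to the fields $sv$ and use \eqref{eq:basic}. We obtain
\begin{equation}\label{eq:middle}
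\sup_{s_0\leq s\leq s_1}|e_n(sh,v)-e(s,v)|\to0\quad\text{in probability, for all }0<s_0<s_1<\infty .
\end{equation}

\paragraph{Small scales}
Let $t\leq sh$. If no other sample point lies within distance $2sh\|v\|_\infty$ of $x$, then $|v(x)-(\sigma(x)-x)/t|\geq|v(x)|$ for every $\sigma$. The expected fraction of the remaining points is at most $Cs^d$. Hence
\begin{equation}\label{eq:small}
\lim_{s\to0}\limsup_n\E\sup_{0<t\leq sh}\big|e_n(t,v)-\|v\|^2\big|=0 .
\end{equation}

\paragraph{Large scales}
We may assume $\delta_n/h\to\infty$, and we claim that
\begin{equation}\label{eq:large}
\lim_{s\to\infty}\limsup_n\E\sup_{sh\leq t\leq\delta_n}\big|e_n(t,v)-\|Pv\|^2\big|=0 .
\end{equation}
By \eqref{eq:taylor}, $e_n(t,v)\geq2\langle v,\nabla\phi\rangle_n-\|\nabla\phi\|_n^2-C_\phi\delta_n$ for $t\leq\delta_n$. The right-hand side tends to $\|Pv\|^2-\|Pv-\nabla\phi\|^2$, which gives the lower bound in \eqref{eq:large}.

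For the upper bound let $w_0:=v-Pv$, fix $\eps\in(0,1)$, and choose $w\in\CC_c^\infty(\inte\Omega;\R^d)$ with $\|w-w_0\|\leq\eps$. Then $e_n(t,v)^{1/2}\leq\|v-w\|_n+e_n(t,w)^{1/2}$ and $\|v-w\|\leq\|Pv\|+\eps$. So it suffices to show that $e_n(t,w)$ is small.

For small $t$ the map $T:=\id+tw$ is a $2$-Lipschitz diffeomorphism that equals the identity outside the support of $w$. Let $K:=\eps^{-2/d}$ and $g:=\kappa_{Kh}*\lambda_n$. Go from $\lambda_n$ to $T_\#\lambda_n$ via $\eps\lambda_n+(1-\eps)g$ and $\eps\lambda_n+(1-\eps)T_\#g$. Using Lemma~\ref{lem:correct} for the middle step,
\[
\W(\lambda_n,T_\#\lambda_n)\leq3Kh+\sqrt\eps\,t\|w\|_n+\sqrt\eps\,R_n+\frac C{\sqrt\eps}\|T_\#g-g\|_{-1}.
\]
Let $A_tf:=\int_0^1(\id+utw)_\#f\,\dd u$, acting componentwise on densities. For small $t$ these operators have norm at most $2$ on $\LL^2(\Omega)$, and they converge strongly to the identity as $t\to0$. Moreover,
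\[
\int\phi\,(T_\#g-g)\,\dd x=t\int\nabla\phi\cdot A_t(gw)\,\dd x=t\int_\Omega\nabla\phi\cdot\big(A_t(gw)-\rho w_0\big)\,\dd x .
\]
Hence $\|T_\#g-g\|_{-1}\leq t\,(2\|(g-\rho)w\|_{\LL^2}+C\eps+o(1))$, uniformly in $t\leq\delta_n$. The variance of $g(x)$ is at most $CK^{-d}=C\eps^2$, and its mean tends to $\rho(x)$ uniformly on the support of $w$. Altogether
\[
\limsup_n\E\sup_{sh\leq t\leq\delta_n}e_n(t,w)^{1/2}\leq C\sqrt\eps+CK/s .
\]
Letting $s\to\infty$ and then $\eps\to0$ proves \eqref{eq:large}.

\paragraph{Combining the three regimes}
Comparing \eqref{eq:middle} with \eqref{eq:small} and \eqref{eq:large} shows that $e(\cdot,v)$ is continuous at $0$ and at $\infty$. It is continuous on $(0,\infty)$ because $e(s,v)=s^{-2}e(1,sv)$. The three estimates together then give the uniform convergence. \qed

\section{The threshold for exact recovery}\label{sec:threshold}

\subsection{Definition and main result}

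\begin{definition}[Critical scale]
For $v\in\CC(\Omega;\R^d)$ set
\[
[v]:=\inf_\phi\max_\Omega\rho^{1/d}|v-\nabla\phi|,\qquad s_c(v):=\frac{\mu_d}{2[v]}\in(0,\infty].
\]
\end{definition}

Lemma~\ref{lem:dual} below shows that this agrees with \eqref{eq:introsc}, and that $s_c(v)<\infty$ if and only if $v\neq Pv$.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $v_n\to v$ uniformly on $\Omega$, with bounded Lipschitz constants. Let $t_n\to0$ and $t_nn^{1/d}\to s\in[0,\infty]$.
\begin{enumerate}[(i)]
\item If $s<s_c(v)$, then with high probability the identity is the only optimal permutation for $e_n(t_n,v_n)$.
\item If $s>s_c(v)$, then $e(s,v)<\|v\|^2$, and there is $c>0$ such that with high probability every optimal permutation moves at least $cn$ points.
\end{enumerate}
In particular, $e(s,v)=\|v\|^2$ if and only if $s\leq s_c(v)$.
\end{theorem}

The identity is optimal for $e_n(t,v)$ exactly when $2t\langle v,\sigma-\id\rangle_n\leq\|\sigma-\id\|_n^2$ for all $\sigma$. The values of $t$ with this property form an interval starting at $0$. If $t_n^*$ is its right endpoint, the theorem shows that $n^{1/d}t_n^*\to s_c(v)$ in probability.

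\subsection{Circulation and cycles}

\begin{lemma}[Dual formulas]\label{lem:dual}
For $v\in\CC(\Omega;\R^d)$,
\[
[v]=\sup_\gamma\frac{\oint_\gamma v\cdot\dd x}{\oint_\gamma\rho^{-1/d}|\dd x|}=\sup_w\frac{\langle v,w\rangle}{\int_\Omega\rho^{-1/d}|w|\,\dd\lambda}.
\]
Here $\gamma$ ranges over nonconstant closed Lipschitz curves in $\Omega$, and $w$ over nonzero elements of $\cZ$ with $\rho w\in\CC_c^\infty(\inte\Omega;\R^d)$.
\end{lemma}

\begin{proof}
Denote the two suprema by $A$ and $B$. They are nonnegative by symmetry. Gradients have no circulation, so $[v]\geq A$.

Let $w$ be admissible. The field $m:=\rho w$ is divergence free, so its flow $\Phi_u$ preserves Lebesgue measure on $\Omega$. Any orbit segment can be closed by a curve in $\Omega$ of bounded length. Hence
\[
\int_0^R\big(v\cdot m-A\rho^{-1/d}|m|\big)(\Phi_u(x))\,\dd u\leq C
\]
for all $x\in\Omega$ and $R>0$. Integrating in $x$, dividing by $R$ and letting $R\to\infty$ gives $A\geq B$.

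Finally suppose $[v]>0$. By the Hahn--Banach theorem there is a vector measure $M$ on $\Omega$ that annihilates all $\nabla\phi$ and satisfies $\int\rho^{-1/d}\dd|M|=1$ and $\int v\cdot\dd M=[v]$. Since the boundary is Lipschitz, there is a smooth field $Y$ such that $F_a:=\id+aY$ maps $\Omega$ into its interior for all small $a>0$. The measure $M_a:=(F_a)_\#(DF_a\,M)$ again annihilates gradients, because $\int\nabla\phi\cdot\dd M_a=\int\nabla(\phi\circ F_a)\cdot\dd M$. Let $\rho w$ be a mollification of $M_a$. Sending first the mollification radius and then $a$ to zero shows $B\geq[v]$.
\end{proof}

The next lemma bounds the circulation along all cycles of the sample simultaneously, including the microscopic ones.

\begin{lemma}[Circulation along sample cycles]\label{lem:cycle}
Fix $K,\eps>0$. With high probability the following holds. For every $K$-Lipschitz field $p$ on $\Omega$ with $\rho^{1/d}|p|\leq1$, and every cycle $x_0,\dots,x_{k-1},x_k=x_0$ through $k$ distinct points of $\cX_n$,
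\[
\mu_d\,h\sum_{i<k}p(x_i)\cdot(x_{i+1}-x_i)\leq(1+\eps)\sum_{i<k}|x_{i+1}-x_i|^2 .
\]
\end{lemma}

\begin{proof}
Write $\Delta_i:=x_{i+1}-x_i$. Let $\cC:=\sum_i|\Delta_i|^2$ be the cost of the cycle and $\ell:=\sum_i|\Delta_i|\leq\sqrt{k\cC}$ its length.

\emph{Short cycles.} Since $\sum_i\Delta_i=0$,
\[
\sum_ip(x_i)\cdot\Delta_i=\sum_i(p(x_i)-p(x_0))\cdot\Delta_i\leq K\ell^2\leq Kk\,\cC .
\]
This proves the claim for $k\leq k_0:=1/(\mu_dKh)$.

\emph{A rough bound for long cycles.} Choose $c_0>0$ with $\|\rho\|_\infty(\pi c_0)^{d/2}=\exp(-2)$. By the exponential Markov inequality, the expected number of paths through $k$ distinct sample points with cost at most $c_0h^2k$ is at most
\[
n^k\exp(k)\Big(\|\rho\|_\infty\int_{\R^d}\exp\Big(-\frac{|x|^2}{c_0h^2}\Big)\dd x\Big)^{k-1}=n\exp(2-k).
\]
The sum of these terms over $k>k_0$ tends to zero. So with high probability every cycle with $k>k_0$ has $\cC\geq c_0h^2k$, and therefore
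\begin{equation}\label{eq:rough}
h\ell\leq c_0^{-1/2}\,\cC,\qquad h\leq\mu_dKc_0^{-1}\,\cC .
\end{equation}

\emph{A sharp bound for arcs.} Fix $\delta\in(0,1)$. An \emph{arc} is a path in $\cX_n$ from some $a$ to some $b$ in which all vertices before the last lie in $B(a,\delta)$. We claim that with high probability the cost $\cC'$ of every arc satisfies
\begin{equation}\label{eq:arc}
\mu_d\,h\,\rho(a)^{-1/d}|b-a|\leq(1+\omega(\delta))\,\cC'+h\delta^2 ,
\end{equation}
where $\omega(\delta)$ is deterministic and tends to zero with $\delta$.

If $|b-a|\geq2\delta$, the last step alone costs at least $\delta|b-a|/2$, and \eqref{eq:arc} holds for large $n$. Otherwise the arc lies in $B(z,3\delta)$ for some $z$ in a fixed finite $\delta$-net of $\Omega$. Let $\rho_z:=(1+\delta)\sup_{B(z,3\delta)\cap\Omega}\rho$. A Poisson variable of mean $(1+\delta)n$ exceeds $n$ with high probability. We can therefore couple the sample with a Poisson process on $\R^d$ of intensity $n\rho_z$ that contains $\cX_n\cap B(z,3\delta)$ with high probability. Rescaling \eqref{eq:shape} gives
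\[
\cC'\geq h\rho_z^{-1/d}\big(\mu_d|b-a|-o_{\bbP}(1)\big),
\]
uniformly over all arcs in this ball. Now \eqref{eq:arc} follows from the uniform continuity of $\rho$.

\emph{Summation.} Cut a cycle with $k>k_0$ into consecutive arcs. Each arc ends at the first vertex whose distance from its starting point is at least $\delta$, or at $x_k$. There are at most $\ell/\delta+1$ arcs. Along an arc of length $\ell'$,
\[
\sum p(x_i)\cdot\Delta_i\leq p(a)\cdot(b-a)+K\delta\ell'\leq\rho(a)^{-1/d}|b-a|+K\delta\ell' .
\]
Summing over the arcs and using \eqref{eq:arc} and \eqref{eq:rough},
\[
\mu_d\,h\sum_ip(x_i)\cdot\Delta_i\leq(1+\omega(\delta))\,\cC+h\delta^2\Big(\frac\ell\delta+1\Big)+\mu_dK\delta\,h\ell\leq\big(1+\omega(\delta)+C\delta\big)\,\cC .
\]
The constant $C$ does not depend on $\delta$, so it remains to choose $\delta$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

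\paragraph{Below the threshold}
Choose $\phi$, $A>0$ and $\eps>0$ such that $\max_\Omega\rho^{1/d}|v-\nabla\phi|<A$ and $2sA(1+\eps)<\mu_d$. For large $n$, Lemma~\ref{lem:cycle} applies to $p=(v_n-\nabla\phi)/A$ with a fixed $K$. Along any cycle, Taylor expansion gives $\sum_i\nabla\phi(x_i)\cdot\Delta_i\leq\frac12\|\nabla^2\phi\|_\infty\cC$. So with high probability every cycle through at least two points satisfies
\[
2t_n\sum_iv_n(x_i)\cdot\Delta_i\leq\Big(\frac{2t_nA(1+\eps)}{\mu_dh}+t_n\|\nabla^2\phi\|_\infty\Big)\cC<\cC .
\]
Summing over the cycles of a permutation $\sigma\neq\id$ gives $2t_n\langle v_n,\sigma-\id\rangle_n<\|\sigma-\id\|_n^2$. Hence $\sigma$ costs strictly more than the identity in \eqref{eq:en}.

\paragraph{Above the threshold}
Here $v\neq Pv$, so $e(\infty,v)<\|v\|^2$. For $s<\infty$, Lemma~\ref{lem:dual} provides a bounded $w\in\cZ$ with $2s\langle v,w\rangle>\mu_d\int\rho^{-1/d}|w|\,\dd\lambda$. Insert $aw$ into \eqref{eq:e}. By Proposition~\ref{prop:Gamma}, as $a\downarrow0$,
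\[
e(s,v)\leq\|v\|^2-a\Big(2\langle v,w\rangle-\frac{\mu_d}s\int_\Omega\rho^{-1/d}|w|\,\dd\lambda\Big)+o(a).
\]
Thus $e(s,v)<\|v\|^2$. Any optimal $\sigma$ satisfies $e_n(t_n,v_n)\geq\|v_n\|_n^2-\|v_n\|_\infty^2\,\lambda_n(\sigma\neq\id)$. With Theorem~\ref{thm:limit} and \eqref{eq:basic} this yields
\[
\lambda_n(\sigma\neq\id)\geq\frac{\|v\|^2-e(s,v)}{\|v\|_\infty^2}-o_{\bbP}(1),
\]
which proves (ii). The last assertion of the theorem follows from (i), (ii) and Theorem~\ref{thm:limit}, using continuity at $s=s_c(v)$. \qed

\subsection{Continuity of the transition in the plane}

\begin{proposition}\label{prop:continuous}
Let $d=2$, let $v\neq Pv$ be Lipschitz, and let $\sigma_{n,s}$ be optimal for $e_n(sh,v)$. Then $\limsup_n\E\,\lambda_n(\sigma_{n,s}\neq\id)\to0$ as $s\downarrow s_c(v)$.
\end{proposition}

\begin{proof}
We first show that $L(z)>\mu_2|z|$ for $z\neq0$. Limits in law of jumps are jumps, so the infimum defining $L(z)$ is attained. If $L(z)=\mu_2|z|$, then equality holds throughout \eqref{eq:chain}. Hence $U$ is almost surely a nonnegative multiple of $z$, and every finite segment of the walk minimizes the cost. Extend the stationary sequence to negative times, so that $S_k/k\to U$ also as $k\to-\infty$. The event $U\neq0$ has positive probability. On this event, deleting the steps of length zero leaves a path that is excluded by Theorem~\ref{thm:HN}(ii). This contradiction proves the strict inequality. By convexity, for each $\delta>0$ there is $c_\delta>0$ with $L(z)\geq(1+c_\delta)\mu_2|z|$ for $|z|\geq\delta$.

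Let $(x,\Xi^0,\xi)$ be any subsequential limit as in the lower bound of Section~\ref{sec:prooflimit}, taken for the field $sv$. Put $z(x):=\E[\xi\,|\,x]$, so that $w=\rho^{-1/2}z\in\cZ$. The first inequality in \eqref{eq:liminf} and \eqref{eq:basic} give $\E|sv(x)-\rho(x)^{-1/2}\xi|^2\leq s^2\|v\|^2$. Therefore
\[
\int_\Omega L(z)\,\dd x\leq\E\frac{|\xi|^2}{\rho(x)}\leq2s\langle v,w\rangle\leq2s[v]\int_\Omega|z|\,\dd x=\frac s{s_c(v)}\,\mu_2\int_\Omega|z|\,\dd x .
\]
It follows that $c_\delta\int_{|z|\geq\delta}|z|\,\dd x\leq(s/s_c(v)-1)\int_\Omega|z|\,\dd x$. For $s$ close to $s_c(v)$ this gives $\int_\Omega|z|\,\dd x\leq2\delta|\Omega|$, and so $\E|\xi|^2\leq C\delta$. A moved point either jumps by at least $r$ or has a neighbor within distance $r$, in rescaled units. Hence the limiting expected fraction of moved points is at most $C\delta/r^2+\pi r^2$. Take $r=\delta^{1/4}$ and let $\delta\to0$.
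\end{proof}

\section{Manifold learning from point clouds}\label{sec:learning}

We now consider submanifolds generated by deforming a template, as in \cite[Sections~2.2 and~5.3]{HMST}.

\begin{assumption}[Deformation model]\label{asp}
Let $\cS$ be a compact connected smooth Riemannian manifold without boundary, with distance $d_\cS$. Let $\psi:\cS\times\R^d\to\R^d$ be of class $\CC^2$, and let each $\psi_\theta:=\psi(\theta,\cdot)$ be a diffeomorphism. For $\theta\in\cS$ and $\eta\in T_\theta\cS$ set
\[
\lambda_\theta:=(\psi_\theta)_\#\lambda,\quad\lambda_{\theta,n}:=(\psi_\theta)_\#\lambda_n,\quad V_\theta\eta:=(\nabla_\theta\psi_\theta\,\eta)\circ\psi_\theta^{-1},\quad B_\theta:=P_\theta V_\theta ,
\]
where $P_\theta$ is the projection onto gradients in $\LL^2(\lambda_\theta;\R^d)$. We assume that $\W(\lambda_\theta,\lambda_{\theta'})\geq c\,d_\cS(\theta,\theta')$ and $\|B_\theta\eta\|_{\LL^2(\lambda_\theta)}\geq c|\eta|$ for some $c>0$.
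\end{assumption}

The field $V_\theta\eta$ is the velocity of the particles, whereas $B_\theta\eta$ is the tangent vector of the submanifold $\Lambda:=\{\lambda_\theta\}_{\theta\in\cS}$. Each $\lambda_\theta$ satisfies our standing assumptions on $\psi_\theta(\Omega)$, and $\lambda_{\theta,n}$ is an empirical measure of it. We write $e_\theta$ and $s_{c,\theta}$ for the corresponding effective cost and critical scale. Norms and inner products of fields at $\theta$ refer to $\lambda_\theta$ and $\lambda_{\theta,n}$.

\subsection{Recovering the tangent space}

\begin{theorem}[Error of estimated tangent vectors]\label{thm:tangent}
Fix $\theta\in\cS$ and $\eta\in T_\theta\cS$. Let $t_n\to0$ with $t_nn^{1/d}\to s\in[0,\infty]$, and let $\theta_n:=\exp_\theta(t_n\eta)$. Let $T_n$ be an optimal map from $\lambda_{\theta,n}$ to $\lambda_{\theta_n,n}$ and set $\hat v_n:=(T_n-\id)/t_n$. Then
\[
\|\hat v_n-B_\theta\eta\|_n^2\to e_\theta(s,V_\theta\eta)-\|B_\theta\eta\|^2\quad\text{in probability.}
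\]
If $V_\theta\eta\neq B_\theta\eta$, the limit vanishes if and only if $s=\infty$. If $s<s_{c,\theta}(V_\theta\eta)$, then with high probability $T_n=\psi_{\theta_n}\circ\psi_\theta^{-1}$ at every particle.
\end{theorem}

\begin{proof}
Write $\psi_{\theta_n}\circ\psi_\theta^{-1}=\id+t_nv_n$. Then $v_n\to v:=V_\theta\eta$ in $\CC^1$ on compact sets, so the last assertion is Theorem~\ref{thm:threshold}(i). By Theorem~\ref{thm:limit}, $\|\hat v_n\|_n^2\to e_\theta(s,v)$.

Let $\sigma$ be the permutation that corresponds to $T_n$, so that $\hat v_n\circ\sigma=v_n-(\sigma-\id)/t_n$. By \eqref{eq:taylor},
\[
\langle\hat v_n,\nabla\phi\rangle_n=\langle\hat v_n\circ\sigma,\nabla\phi\circ\sigma\rangle_n=\langle v_n,\nabla\phi\rangle_n+O(t_n)\to\langle B_\theta\eta,\nabla\phi\rangle .
\]
Approximating $B_\theta\eta$ by gradients and using the law of large numbers gives $\langle\hat v_n,B_\theta\eta\rangle_n\to\|B_\theta\eta\|^2$. Expanding the square proves the limit. The criterion for it to vanish is the last assertion of Theorem~\ref{thm:limit}.
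\end{proof}

The tangent space estimator of \cite[Section~4]{HMST} diagonalizes the operator $\frac1N\sum_i\hat v_n^i\langle\hat v_n^i,\cdot\rangle_n$, formed from directions $\eta_1,\dots,\eta_N$. Its nonzero eigenvalues are those of the Gram matrix $\frac1N(\langle\hat v_n^i,\hat v_n^j\rangle_n)_{ij}$. By Theorem~\ref{thm:tangent}, this matrix converges to the corresponding matrix of the $B_\theta\eta_i$ if $s=\infty$, and to that of the $V_\theta\eta_i$ if $s<\min_is_{c,\theta}(V_\theta\eta_i)$. Its trace always converges to $\frac1N\sum_ie_\theta(s,V_\theta\eta_i)$. So if $V_\theta\eta_i\neq B_\theta\eta_i$ for some $i$, the spectrum is consistent if and only if $s=\infty$.

\subsection{Graph approximation}

Let $\eps_n\to0$, and let $\cS_n\subset\cS$ be finite sets with covering radius $o(\eps_n)$. Write $\W_n(\theta,\theta'):=\W(\lambda_{\theta,n},\lambda_{\theta',n})$. As in \cite[Section~3]{HMST}, join $\theta,\theta'\in\cS_n$ by an edge of length $\W_n(\theta,\theta')$ whenever this is at most $\eps_n$. Let $d_n$ be the shortest path metric of this graph.

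\begin{definition}[Effective Finsler metric]
For a unit vector $\eta\in T_\theta\cS$ and $a\in[0,\infty]$ let $q(\theta,\eta,a):=e_\theta(a,V_\theta\eta)^{1/2}$. For $s\in[0,\infty]$ let $F_\theta^s$ be the norm on $T_\theta\cS$ whose unit ball is the convex hull of
\[
K_\theta^s:=\Big\{\frac\eta{q(\theta,\eta,a)}\ :\ |\eta|=1,\ a\in[0,\infty],\ a\,q(\theta,\eta,a)\leq s\Big\}.
\]
Let $d^s(\theta,\theta')$ be the infimum of $\int F^s_\gamma(\dot\gamma)$ over Lipschitz curves $\gamma$ from $\theta$ to $\theta'$.
\end{definition}

The function $q$ is even in $\eta$ and satisfies $c\leq\|B_\theta\eta\|\leq q(\theta,\eta,a)\leq\|V_\theta\eta\|\leq C$. It is continuous by Lemma~\ref{lem:uniform} below. So $K_\theta^s$ is compact and $F^s$ is lower semicontinuous. At the endpoints,
\[
F_\theta^0(\eta)=\|V_\theta\eta\|,\qquad F_\theta^\infty(\eta)=\|B_\theta\eta\| .
\]
Thus $d^0$ is the geodesic distance for the $\LL^2$ metric on deformations. Under the assumptions of \cite{HMST}, $d^\infty$ is the geodesic restriction $\W_\Lambda$ of the Wasserstein distance, see \cite[Section~2.3]{HMST}.

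\begin{theorem}[Limit of the graph metric]\label{thm:graph}
There is an at most countable set $N\subset(0,\infty)$, determined by the deformation model, such that the following holds. Suppose $\eps_nn^{1/d}\to s\in[0,\infty]$.
\begin{enumerate}[(i)]
\item If $s\notin N$, then $\max_{\cS_n\times\cS_n}|d_n-d^s|\to0$ in probability.
\item For all sufficiently small $s$ one has $s\notin N$ and $d^s=d^0$.
\item If $V_\theta\neq B_\theta$ for some $\theta$, then $\max_{\cS_n\times\cS_n}|d_n-d^\infty|\to0$ in probability if and only if $s=\infty$.
\end{enumerate}
\end{theorem}

\begin{lemma}[Uniform local distances]\label{lem:uniform}
The function $q$ is continuous, and for every $\delta_n\to0$,
\[
\sup_{\theta\in\cS,\ |\eta|=1,\ 0<t\leq\delta_n}\Big|\frac{\W_n(\theta,\exp_\theta(t\eta))}t-q(\theta,\eta,t/h)\Big|\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Up to an error $O(t)$, the quotient equals
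\[
q_n(\theta,\eta,t):=\min_\sigma\Big\|\nabla_\theta\psi_\theta\,\eta-\frac{\psi_\theta\circ\sigma-\psi_\theta}t\Big\|_{\LL^2(\lambda_n)},
\]
where $\sigma$ permutes $\cX_n$. For fixed $(\theta,\eta)$, convergence and continuity in $a$ follow from Theorem~\ref{thm:limit}.

The maps $\psi_\theta$ are uniformly bi-Lipschitz on $\Omega$, so a minimizer satisfies $\|\sigma-\id\|_{\LL^2(\lambda_n)}\leq Ct$. Also $\Lip(\psi_\theta-\psi_{\theta'})\leq Cd_\cS(\theta,\theta')$ on $\Omega$. Using the minimizer at $(\theta,\eta)$ as a competitor at $(\theta',\eta')$ shows that $q_n$ is Lipschitz on the unit tangent bundle, uniformly in $n$ and $t$. The same then holds for $q$, uniformly in $a$. This gives joint continuity, and uniform convergence follows by taking finite nets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
The metrics $d^s$ are nonincreasing in $s$ and bounded by $Cd_\cS$. Testing on a countable dense set of pairs shows that $s\mapsto d^s$ is continuous on $(0,\infty)$ outside an at most countable set $N$.

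By Assumption~\ref{asp}, $c\,d_\cS-C\,\W(\lambda_n,\lambda)\leq\W_n\leq Cd_\cS$. Choose $\delta_n\to0$ such that $(\eps_n+\W(\lambda_n,\lambda))/\delta_n\to0$ in probability. Passing to subsequences, we may assume that this limit and that of Lemma~\ref{lem:uniform} hold almost surely. We fix such a realization. For large $n$, the endpoints of every edge are within $d_\cS$-distance $\delta_n$, and hence within distance $C\eps_n$ by the lemma.

Cut a geodesic of $\cS$ into steps of length $c'\eps_n$, with $c'$ small, and move the division points to the nearest nodes. This gives a path in the graph and shows $d_n\leq Cd_\cS+o(1)$. Extend $d_n$ to $\cS$ by means of nearest nodes. By the Arzel\`a--Ascoli argument it then suffices to identify every uniform subsequential limit $\bar d$. Such a limit is a pseudometric with $\bar d\leq Cd_\cS$. We show that
\begin{equation}\label{eq:sandwich}
d^{s_+}\leq\bar d\leq d^{s_-},
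\end{equation}
where $0<s_-<s<s_+<\infty$ are arbitrary if $0<s<\infty$, and $s_\pm:=s$ if $s\in\{0,\infty\}$. This implies (i).

\emph{Lower bound.} Join the endpoints $\theta,\theta'$ of an edge by a minimizing unit speed geodesic $\gamma$ of length $t\leq C\eps_n$, and put $a:=t/h$. By Lemma~\ref{lem:uniform}, $q(\gamma,\dot\gamma,a)=\W_n(\theta,\theta')/t+o(1)$ along $\gamma$, uniformly over all edges. We claim that $F_\gamma^{s_+}(\dot\gamma)\leq q(\gamma,\dot\gamma,a)+o(1)$. For $0<s<\infty$ this holds because $a$ is bounded, so that $a\,q(\gamma,\dot\gamma,a)\leq s+o(1)<s_+$. For $s=0$ it holds because $a\to0$, and for $s=\infty$ it is trivial. Since $q\geq c$, the $F^{s_+}$-length of $\gamma$ is at most $(1+o(1))\W_n(\theta,\theta')$. Summing along paths gives $d^{s_+}\leq\bar d$.

\emph{Upper bound.} Suppose first that $0<s<\infty$. Let $\gamma$ be a unit speed geodesic segment, and let $a\in(0,\infty)$ satisfy $a\,q(\gamma,\dot\gamma,a)<s$ along it. Cut $\gamma$ into steps of length $ah$, discarding the remainder, and move the division points to the nearest nodes. This changes $\W_n$ by $o(h)$ per step. By Lemma~\ref{lem:uniform}, consecutive nodes are joined by edges. Hence the $\bar d$-distance between the endpoints of $\gamma$ is at most $\int q(\gamma,\dot\gamma,a)$. By continuity this also holds for $a=0$.

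Now $F_\theta^{s_-}(\eta)$ is the infimum of $\sum_jc_j\,q(\theta,\eta_j,a_j)$ over finite decompositions $\eta=\sum_jc_j\eta_j$ with $c_j\geq0$, $|\eta_j|=1$ and $a_jq(\theta,\eta_j,a_j)\leq s_-$. Given a decomposition and a small $r>0$, start at $\theta$ and follow successive geodesic segments of lengths $rc_j$, in the directions obtained from the $\eta_j$ by parallel transport. The preceding bound applies to each segment, and the final point is within $o(r)$ of $\exp_\theta(r\eta)$. Therefore
\[
\limsup_{r\to0}\frac{\bar d(\theta,\exp_\theta(r\eta))}r\leq F_\theta^{s_-}(\eta)\quad\text{for all }\theta\text{ and }\eta .
\]
For $s\in\{0,\infty\}$ the same inequality follows from a single segment cut into steps of length $c'\eps_n$, since then $c'\eps_n/h\to s$. Integrating along Lipschitz curves gives $\bar d\leq d^{s_-}$.

\emph{Parts (ii) and (iii).} The thresholds $s_{c,\theta}(V_\theta\eta)$ are bounded away from zero on the unit tangent bundle, and $aq\leq s$ implies $a\leq s/c$. For small $s$, Theorem~\ref{thm:threshold} thus gives $K_\theta^s=K_\theta^0$ for all $\theta$. This proves (ii).

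For (iii) it suffices, by (i) and \eqref{eq:sandwich}, to show that for each finite $s$ the metric $d^s$ exceeds $d^\infty$ somewhere. Let $\eta$ be a unit vector with $V_\theta\eta\neq B_\theta\eta$. The set $K_\theta^s$ lies in the ellipsoid $\{\|B_\theta\,\cdot\|\leq1\}$. By the strict inequality in Theorem~\ref{thm:limit}, it does not contain the extreme point $\eta/\|B_\theta\eta\|$. Neither does its convex hull, so $F_\theta^s(\eta)>\|B_\theta\eta\|$. By lower semicontinuity, $d^s(\theta,\exp_\theta(r\eta))\geq rF_\theta^s(\eta)-o(r)$, while $d^\infty(\theta,\exp_\theta(r\eta))\leq r\|B_\theta\eta\|+o(r)$.
\end{proof}

The intermediate geometry is in general not Riemannian. The hypothesis of the next statement holds, for instance, at the base point of the example in \cite[Section~6.3]{HMST}, which combines a rotation with a gradient deformation.

\begin{proposition}
Suppose that $V_\theta\neq B_\theta$, but $V_\theta\eta_0=B_\theta\eta_0$ for some unit vector $\eta_0$. Then for all sufficiently large finite $s$ the norm $F_\theta^s$ is not induced by an inner product.
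\end{proposition}

\begin{proof}
Fix $s<\infty$. The seminorm $\eta\mapsto[V_\theta\eta]$ vanishes at $\eta_0$, so $s_{c,\theta}(V_\theta\eta)\to\infty$ as $\eta\to\eta_0$. By Theorem~\ref{thm:threshold}, $K_\theta^s$ coincides with its subset $K_\theta^0$ in an open cone around $\eta_0$. The linear functional $\langle B_\theta\eta_0,B_\theta\,\cdot\rangle$ attains its maximum over $K_\theta^s$ only at $\eta_0/\|B_\theta\eta_0\|$. By compactness, all nearby functionals attain their maxima within the cone. So the dual norms of $F_\theta^s$ and $F_\theta^0$ agree on an open set.

If $F_\theta^s$ came from an inner product, the squares of both dual norms would be quadratic forms, and hence $F_\theta^s=F_\theta^0$. This fails for large $s$, because $q(\theta,\eta,a)<\|V_\theta\eta\|$ for some $\eta$ and some finite $a$.
\end{proof}

\section{Additional examples}\label{sec:examples}

\subsection{Cartesian grids}

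The planar experiments of \cite{HMST} use weighted grids instead of random samples. In this subsection $h$ denotes the mesh size, and
\[
\lambda^h:=Z_h^{-1}\sum_{x\in h\Z^d\cap\Omega}h^d\rho(x)\,\delta_x ,
\]
where $Z_h\to1$ normalizes the mass. With $\{\cdot\}$ the fractional part and $|\cdot|_1$ the $\ell^1$ norm, set
\[
\Gamma_{\rm grid}(z):=\sum_{k=1}^d\{z_k\}(1-\{z_k\}),\qquad s_{\rm grid}(v):=\frac12\inf_\gamma\frac{\oint_\gamma|\dd x|_1}{\left|\oint_\gamma v\cdot\dd x\right|}.
\]

\begin{proposition}
Let $v$ be Lipschitz, $h\to0$ and $t/h\to s\in(0,\infty)$. Then
\[
\frac{\W(\lambda^h,(\id+tv)_\#\lambda^h)^2}{t^2}\to\min_{w\in\cZ}\int_\Omega\Big(|v-w|^2+\frac{\Gamma_{\rm grid}(sw)}{s^2}\Big)\dd\lambda .
\]
For small $h$, the plan induced by $\id+tv$ is the unique optimal plan if $s<s_{\rm grid}(v)$, and it is not optimal if $s>s_{\rm grid}(v)$.
\end{proposition}

\begin{proof}
Couplings $\nu$ of $\lambda^h$ with itself take the place of permutations, and \eqref{eq:basic} and \eqref{eq:taylor} persist. For the limit we may thus assume $t=h$. The least variance of a $\Z^d$-valued random vector with mean $z$ is $\Gamma_{\rm grid}(z)$. It is attained when each coordinate takes values in two adjacent integers.

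For the lower bound, the law of $(x,(y-x)/h)$ under an optimal $\nu$ converges along a subsequence to that of a pair $(x,\xi)$ with $x\sim\lambda$ and $\xi\in\Z^d$. By \eqref{eq:taylor}, $w(x):=\E[\xi\,|\,x]$ belongs to $\cZ$, and we conclude as in \eqref{eq:liminf}.

For the upper bound, choose bounded $\Z^d$-valued vectors $\xi_Q$ in Step~1. In Step~2 let $\nu_0$ give the mass
\[
Z_h^{-1}h^d\sum_Q\rho_Q\,\chi_Q(x)\chi_Q(y)\,\bbP(h\xi_Q=y-x)
\]
to each pair $(x,y)$ of grid points. Then \eqref{eq:lln} is convergence of Riemann sums, and $b$ and $\kappa_h*\lambda^h$ are bounded. Lemma~\ref{lem:correct} holds with $Ch$ in place of $R_n$, because spreading each atom uniformly over $B(x,C'h)\cap\Omega$, with $C'$ large, gives \eqref{eq:reservoir}. Steps~3 and~4 are unchanged.

Lemma~\ref{lem:dual} and its proof remain valid when the dual norms $\rho^{1/d}|\cdot|$ and $\rho^{-1/d}|\cdot|$ are replaced by $|\cdot|_\infty$ and $|\cdot|_1$. If $|p|_\infty\leq1$ and $\Delta\in h\Z^d$, then $h\,p\cdot\Delta\leq h|\Delta|_1\leq|\Delta|^2$. This replaces Lemma~\ref{lem:cycle}. The off-diagonal part of any $\nu$ is a nonnegative combination of cycles, so the argument below the threshold applies. The argument above the threshold applies because $\Gamma_{\rm grid}(z)=|z|_1-|z|^2$ near zero.
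\end{proof}

In contrast to the random case, the threshold on a grid does not depend on $\rho$.

\subsection{Rotations}

Let $\Omega\subset\R^2$ be simply connected. Rotation by the angle $t$ has the form $\id+tv_t$, where $v_t\to v$ in $\CC^1(\Omega)$ and $v(x)=x^\perp$. The fields in Lemma~\ref{lem:dual} are given by $\rho w=\nabla^\perp g$ with $g\in\CC_c^\infty(\inte\Omega)$, and $|\langle v,w\rangle|=2|\int g\,\dd x|$. Let
\[
\mathfrak h(\Omega):=\inf_g\frac{\int|\nabla g|\,\dd x}{\left|\int g\,\dd x\right|}
\]
be the Cheeger constant. By Theorem~\ref{thm:threshold}, the critical angle for $n$ uniform points in $\Omega$ is
\[
\frac{\mu_2}4\,\mathfrak h(\Omega)\sqrt{|\Omega|/n}.
\]
For a disk this equals $\frac{\mu_2}2\sqrt{\pi/n}$.

On a grid the critical angle is $\frac14\mathfrak h_1(\Omega)\,h$, where $\mathfrak h_1$ is defined with $|\nabla g|_1$ in place of $|\nabla g|$. For the unit disk, $\mathfrak h_1\geq\mathfrak h=2$, and approximating its indicator function gives $\mathfrak h_1\leq8/\pi$. So for a pure rotation in the setting of \cite[Section~6.3]{HMST}, on a fine grid the transition occurs when the boundary has moved by between $0.5$ and $0.64$ mesh widths.

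\section{Conclusion and outlook}

The local Wasserstein geometry of a point cloud is governed by the ratio $s$ of the displacement to the particle spacing. Up to a sharp threshold it is exactly the geometry of labeled particles. For non-gradient deformations it reaches the Riemannian geometry of densities only as $s\to\infty$, and in between it is described by the convex problem \eqref{eq:e}. For manifold learning this means that the neighborhood radius must be large compared with the particle spacing, however densely the manifold itself is sampled.

Several questions remain open. We do not know whether $L$ is strictly convex, which would make the minimizer in \eqref{eq:e} unique, or whether the exceptional set in Theorem~\ref{thm:graph} is empty. Proposition~\ref{prop:continuous} is restricted to the plane because it relies on the absence of doubly infinite geodesics. The behavior of $e(s,v)$ just above $s_c$ depends on the second term of $\Gamma$ at zero, which should reflect the fluctuation exponents of first-passage percolation. For large $r$, a Poisson process and its translate are locally independent. We therefore expect that $\Gamma(r)$ approaches the bipartite matching constant for $d\geq3$ and grows logarithmically for $d=2$, but we have not proved this here.

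\end{document}
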